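\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}\newcommand{\bh}{\mathbf h}
\newcommand{\br}{\mathbf r}\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bo}{\mathbf 0}\newcommand{\bS}{\bm\Sigma}
\newcommand{\cA}{\bm{\mathcal A}}\newcommand{\cK}{\mathcal K}\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}\renewcommand{\P}{\mathbb P}\newcommand{\ind}{\mathbb I}
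\newcommand{\oas}{o_{a.s.}}\newcommand{\Oas}{O_{a.s.}}\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{D}{\to}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\begin{center}
\large\bf A Short Proof of the Limit Theorems for KOO Statistics\\
in Large-dimensional Regression
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.4cm}
\begin{center}
\begin{minipage}{0.82\textwidth}\footnotesize
A knock-one-out (KOO) statistic measures what a multivariate regression loses when one predictor is deleted. Bai, Choi, Fujikoshi and Hu used random matrix theory to obtain the uniform almost sure limits and the central limit theorems of these statistics, for many responses, many predictors and errors with four moments. We give a short proof of the same theorems under the same assumptions. When the responses are added one at a time, a KOO statistic obeys a recursion that telescopes after multiplication by the residual degrees of freedom. The resulting identity displays the limit and a martingale that carries the fluctuations. The variance of this martingale telescopes too. No resolvent estimate or bound on the smallest eigenvalue is needed, and the only substantial result quoted is the martingale central limit theorem.
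\end{minipage}
\end{center}
\vspace{0.4cm}

\section{Introduction}

Multivariate linear regression explains $p$ responses by $k$ predictors on the basis of $n$ observations. The model is
\begin{equation}\label{model}
\bY=\bX\bm\Theta+\bE\bS^{1/2},
\end{equation}
with a non-random $n\times k$ design $\bX=(\bx_1,\dots,\bx_k)$, coefficients $\bm\Theta=(\bm\theta_1,\dots,\bm\theta_k)'$, an $n\times p$ error matrix $\bE=(\be_1,\dots,\be_p)=(e_{il})$ and a positive definite matrix $\bS$. Variable selection asks which of the vectors $\bm\theta_j$ vanish. The knock-one-out (KOO) method answers by comparing the full model with each of the $k$ models that omit one predictor. It goes back to \citet{NBK88}, and was studied in high dimensions by \citet{BFH18} and \citet{OY20}, among others.

\citet{BCFH26} determined the behavior of the KOO statistics for an arbitrary design and errors with a finite fourth moment, when $n$, $p$ and $k$ are all large. They proved an almost sure limit that is uniform over the predictors, a joint central limit theorem (CLT) for spurious predictors, and a CLT for a true predictor. For normal errors these follow from Wishart theory. For general errors, the only proof we know is theirs. It deduces the almost sure limit from the random matrix estimates in Proposition 3.1 of \citet{BCFH22}. The CLTs also use a truncation of the error matrix, tail bounds for its smallest singular value, repeated block inversions involving independent copies of the columns, and a separate expansion of the mean. For a true predictor, a rearrangement lemma is needed to evaluate the variance.

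Our starting point is the classical device of orthogonalizing the responses one after another. It underlies the step-down procedure of \citet{Roy58} and Girko's method of perpendiculars for random determinants \citep[see][]{NV14,BPZ15}. \citet{DD22} applied it to the diagonal entries of a sample precision matrix. The closest work concerns Hotelling's $T^2$ under the null hypothesis, which corresponds to $k=1$, a constant predictor and $\bm\Theta=\mathbf O$. Its CLT is due to \citet{PZ11}. \citet{LPZ26} recently proved it under much weaker tail conditions, using an exact one-step update within a Lindeberg replacement. In that special case their update is equivalent to \eqref{step} below. Related Wald statistics with a fixed number of predictors are treated by \citet{Li26}.

The theorems in this paper are those of \citet{BCFH26}, and our contribution is their proof. It has two parts. (1) We carry the signal along in the one-step update and weight the update by the residual degrees of freedom. This gives a single identity, \eqref{key}, for true and spurious predictors alike. The centering is explicit in it, and the variance follows from a second telescoping sum. (2) We obtain all the almost sure estimates, including the one that identifies the kurtosis term, from one elementary exponential bound for martingales. The argument never estimates an inverse matrix and uses no result from random matrix theory.

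Section \ref{sec:koo} defines the statistics and states the three theorems. Section \ref{sec:proofs} proves them. The general facts about martingales and moments that we use are collected at its end.

\section{KOO statistics}\label{sec:koo}

\subsection{Notation and preliminary}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the maximum norm, $\circ$ for the entrywise product and $\ind$ for an indicator. The letter $C$ denotes constants that do not depend on $n$. Put
\[
c_n=\frac pn,\qquad \alpha_n=\frac kn,\qquad \rho_n=\frac{c_n}{1-c_n-\alpha_n}.
\]
An index $j\in[k]=\{1,\dots,k\}$ is \emph{true} if it lies in $\mathbf j_*=\{j:\bm\theta_j\ne\bo\}$, and \emph{spurious} otherwise. Let $\bQ$ be the orthogonal projection onto the orthogonal complement of the columns of $\bX$. Define $\bQ_j$ in the same way with $\bx_j$ left out. The KOO statistics are
\[
\cK_j=\tr\big[(\bY'\bQ\bY)^{-1}\bY'\bQ_j\bY\big]-p .
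\]
Set
\[
\ba_j=\frac{\bQ_j\bx_j}{\|\bQ_j\bx_j\|},\qquad
\bb_j=\|\bQ_j\bx_j\|\,\bS^{-1/2}\bm\theta_j,\qquad
\delta_j=\frac{\|\bb_j\|^2}{p}=\frac{\bx_j'\bQ_j\bx_j\,\bm\theta_j'\bS^{-1}\bm\theta_j}{p}.
\]
Then $\bQ\ba_j=\bo$ and $\bQ_j=\bQ+\ba_j\ba_j'$. Also, $\bX'\ba_j$ is $\|\bQ_j\bx_j\|$ times the $j$th coordinate vector, so the $\ba_j$ are linearly independent. Substituting \eqref{model} gives $\cK_j=\cK(\ba_j,\bb_j)$, where
\[
\cK(\ba,\bb)=(\bb+\bE'\ba)'\bW^{-1}(\bb+\bE'\ba),\qquad \bW=\bE'\bQ\bE .
\]
The statistics may be given any value when $\bW$ is singular. We shall see that, almost surely, this happens for only finitely many $n$.

\subsection{Asymptotic properties of the KOO statistics}
The assumptions are as follows.
\begin{itemize}
\item[(C1)] $c_n\to c\in(0,1)$ and $\alpha_n\to\alpha\in[0,1)$ as $n\to\infty$, with $c+\alpha<1$.
\item[(C2)] $\mathbf j_*$ is any subset of $[k]$; its size may grow with $n$.
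\item[(C3)] $\bE$ is the upper left corner of an infinite array of i.i.d.\ variables with mean $0$, variance $1$ and $\tau=\E e_{11}^4-3<\infty$.
\item[(C4)] $\bX$ has rank $k$.
\end{itemize}
The next three results are Theorems 2.1, 2.2 and 2.4 in the arXiv version of \citet{BCFH26}. (Theorem 2.3 there concerns the estimation of $\tau$ and is not considered here.) The first covers both kinds of predictor, since $\delta_j=0$ for spurious $j$.

\begin{thm}\label{limit}
If {\rm(C1)--(C4)} hold, then
\[
\max_{j\in[k]}\Big|\frac{\cK_j}{1+\delta_j}-\rho_n\Big|=\oas(1).
\]
\end{thm}

The second describes the joint fluctuations for spurious predictors.

\begin{thm}\label{clt1}
Assume {\rm(C1)--(C4)}. Fix $q$, let $j_1,\dots,j_q$ be distinct spurious indices, and put $\cA=(\ba_{j_1},\dots,\ba_{j_q})$ and
\[
\bG_q=\rho_n^2\Big[\frac{2(1-\alpha_n)}{1-\alpha_n-c_n}(\cA'\cA)\circ(\cA'\cA)+\tau(\cA\circ\cA)'(\cA\circ\cA)\Big].
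\]
Then $\sqrt p\,\bG_q^{-1/2}(\cK_{j_1}-\rho_n,\dots,\cK_{j_q}-\rho_n)'\dto N_q(\bo,\bI)$.
\end{thm}

The third describes the fluctuations for a true predictor.

\begin{thm}\label{clt2}
Assume {\rm(C1)--(C4)}, let $j\in\mathbf j_*$, and suppose that
\begin{itemize}
\item[\rm(C5)] $\E e_{11}^3=0$;
\item[\rm(C6)] $\|\ba_j\|_\infty=o(1)$ and $\|\bb_j\|_\infty^2=o(p)$;
\item[\rm(C7)] $\delta_j$ has a finite limit.
\end{itemize}
Then $\sqrt p\,\{\cK_j-\rho_n(1+\delta_j)\}/\sigma_{nj}\dto N(0,1)$, where
\[
\sigma_{nj}^2=\frac{2c_n^2[(1-\alpha_n)(1+2\delta_j)+c_n\delta_j^2]}{(1-\alpha_n-c_n)^3}.
\]
\end{thm}

\subsection{Some remarks on the theorems}
\begin{remark}
\citet{BCFH26} write $(\cA'\cA)^2$ in $\bG_q$. Their variance computation shows that this is the entrywise square. The vectors $\ba_{j_i}$ may be nearly parallel, so the smallest eigenvalue of $\bG_q$ may tend to zero. The proof below covers this case.
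\end{remark}

\begin{remark}
An almost sure statement requires a joint law of the errors for different $n$, and (C3) makes the usual choice explicit. The choice has no effect on the two CLTs. We use it only through
\begin{equation}\label{max}
\max_{i,l\le n}|e_{il}|=\oas(\sqrt n),
\end{equation}
which follows from $\sum_n n\P(|e_{11}|>\eps\sqrt n)<\infty$ and the Borel--Cantelli lemma.

Theorem \ref{limit} does need such a convention. Take $\bX=(\bI_k,\mathbf O)'$, $\bm\Theta=\mathbf O$, $\alpha>0$ and a continuous law with $\E e_{11}^6=\infty$. By Cauchy--Schwarz, $\cK_j\ge e_{jl}^2/\sum_{i>k}e_{il}^2$ for all $j$ and $l$. Hence $\P(\max_j\cK_j>M)\ge C^{-1}\min\{1,n^2\P(e_{11}^2>2Mn)\}$, which is not summable. If $\bE$ were drawn afresh for each $n$, then $\max_j\cK_j$ would be almost surely unbounded.
\end{remark}

\section{Proofs of Theorems \ref{limit}--\ref{clt2}}\label{sec:proofs}

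Let $\cF_l=\sigma(\be_1,\dots,\be_l)$, let $\E_l$ be the expectation given $\cF_l$, and put
\[
d_l=n-k-l+1,\qquad 0\le l\le p .
\]
By (C1), $p$ and all the $d_l$ are of order $n$, and $p/d_p=\rho_n+O(1/n)$. Let $\bR_l$ be the orthogonal projection onto the vectors in the range of $\bQ$ that are orthogonal to $\be_1,\dots,\be_l$. Set
\[
\bg_l=\bR_{l-1}\be_l,\qquad D_l=\|\bg_l\|^2=\be_l'\bg_l .
\]
Thus $\bg_1,\dots,\bg_p$ is the Gram--Schmidt orthogonalization of $\bQ\be_1,\dots,\bQ\be_p$. We always have $\tr\bR_{l-1}\ge d_l$. If all $D_l>0$, then equality holds and $\bW$ is invertible.

Given $\ba\in\mathbb R^n$ with $\bQ\ba=\bo$ and $\bb=(b_1,\dots,b_p)'$, define
\[
\br_0=\ba,\qquad z_l=b_l+\be_l'\br_{l-1},\qquad \br_l=\br_{l-1}-\frac{z_l}{D_l}\,\bg_l ,
\]
with $\br_l=\br_{l-1}$ if $D_l=0$. The vector $\br_l$ is $\cF_l$-measurable and linear in $(\ba,\bb)$. It is a combination of $\ba,\bg_1,\dots,\bg_l$, so $\bR_l\br_l=\bo$. We shall compare
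\[
S_l=\|\br_l\|^2\qquad\text{with}\qquad s_l=\frac{d_0\|\ba\|^2+b_1^2+\dots+b_l^2}{d_l}.
\]

\begin{lemma}\label{identity}
If all $D_l>0$, then $\cK(\ba,\bb)=S_p-\|\ba\|^2$, and for $t\le p$,
\begin{equation}\label{key}
d_t(S_t-s_t)=\sum_{l\le t}(z_l^2-b_l^2-S_{l-1})+\sum_{l\le t}z_l^2\Big(\frac{d_l}{D_l}-1\Big).
\end{equation}
\end{lemma}

\begin{proof}
Step $l$ makes $b_l+\be_l'\br_l=0$, and the later steps are orthogonal to $\be_l$. Hence $\bE'\br_p=-\bb$. Write $\ba-\br_p=\bQ\bE\bv$. Then $\bb+\bE'\ba=\bW\bv$, and
\[
\cK(\ba,\bb)=\bv'\bW\bv=\|\ba-\br_p\|^2=S_p-\|\ba\|^2,
\]
because $\ba\perp\bQ\bE\bv$. Next, $\bg_l\perp\br_{l-1}$ gives
\begin{equation}\label{step}
S_l-S_{l-1}=z_l^2/D_l .
\end{equation}
Since $d_{l-1}=d_l+1$, it follows that $d_lS_l-d_{l-1}S_{l-1}=z_l^2d_l/D_l-S_{l-1}$. Subtract $d_ls_l-d_{l-1}s_{l-1}=b_l^2$ and sum over $l$, noting that $S_0=s_0$.
\end{proof}

As $\E_{l-1}z_l^2=b_l^2+S_{l-1}$, the terms of the first sum in \eqref{key} are conditionally centered. The second sum will be an error term, by the following lemma.

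\begin{lemma}\label{forms}
{\rm(i)} For each $n$, take at most $n^C$ pairs $(l,\bv)$ in which $\bv$ is $\cF_{l-1}$-measurable and $\|\bv\|\le C$. Then $\be_l'\bv=\oas(\sqrt n)$ uniformly over these pairs.

{\rm(ii)} $\max_l|D_l-d_l|=\oas(n)$. In particular, almost surely all $D_l$ are positive for large $n$.
\end{lemma}

\begin{proof}
In both parts we start from $\cF_{l-1}$ and reveal the entries of $\be_l$ in order. Part (i) is Lemma \ref{uniform} for the differences $v_ie_{il}/\sqrt n$, whose hypotheses hold by \eqref{max}.

For (ii), let $\bP$ be $\bI$ or $\bR_{l-1}$, let $\bL$ be its strictly lower triangular part, and put $\by=\bL\be_l$. Then
\[
\be_l'\bP\be_l-\tr\bP=\sum_{i=1}^n\big\{P_{ii}(e_{il}^2-1)+2y_ie_{il}\big\}
\]
is a sum of martingale differences. The rows of $\bL$ have norm at most $1$, so the differences are uniformly $\oas(n)$ by (i) and \eqref{max}. Their conditional variances add up to at most $C(n+\|\by\|^2)$.

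For $\bP=\bI$ we have $\by=\bo$, and Lemma \ref{uniform}, after division by $n$, gives $\max_l\|\be_l\|^2=\Oas(n)$. For $\bP=\bR_{l-1}$ we use the familiar bound $\|\bL\|\le\lceil\log_2n\rceil$ \citep[cf.][]{KP70}. It follows by induction on halving the index set: the lower left block is a submatrix of $\bP$ and has norm at most $1$, and what remains is a direct sum of two triangular pieces. Thus $\|\by\|^2=\Oas(n\log^2n)$, and Lemma \ref{uniform} gives $D_l=\tr\bR_{l-1}+\oas(n)$ uniformly in $l$. Since $\tr\bR_{l-1}\ge d_p$, all $D_l$ are eventually positive, and then $\tr\bR_{l-1}=d_l$.
\end{proof}

\subsection{Proof of Theorem \ref{limit}}
Fix a constant $C_0\ge1$. Call a non-random pair $(\ba,\bb)$ \emph{admissible} if $\bQ\ba=\bo$ and $\|\ba\|^2+\|\bb\|^2/p\le C_0$. Choose a constant $\Lambda$ such that $s_l\le\Lambda-1$ for all admissible pairs, all $l$ and all large $n$. To have bounded coefficients, we put
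\[
\chi_l=\ind\{S_{l-1}\le\Lambda\},\qquad \mu_l=\chi_l(b_l^2+S_{l-1}),
\]
and work with the martingale differences
\begin{equation}\label{xi}
\xi_l=\chi_lz_l^2-\mu_l=\chi_l\big\{(\be_l'\br_{l-1})^2-S_{l-1}+2b_l\,\be_l'\br_{l-1}\big\}.
\end{equation}
We claim that, uniformly over any family of at most $n$ admissible pairs,
\begin{equation}\label{lln}
\max_{l\le p}|S_l-s_l|=\oas(1).
\end{equation}
In particular, almost surely all $\chi_l$ equal $1$ for large $n$.

Lemma \ref{forms}(i) and $|b_l|\le C\sqrt n$ give $\max_l|\xi_l|=\oas(n)$. Also $\E_{l-1}\xi_l^2\le C(1+b_l^2)$, and these bounds add up to $O(n)$. By Lemma \ref{uniform}, all partial sums of the $\xi_l$ are $\oas(n)$. By \eqref{step}, the last sum in \eqref{key} equals $\sum_{l\le t}(d_l-D_l)(S_l-S_{l-1})$. This is $\oas(n)S_t$ by Lemma \ref{forms}(ii), since $S_l$ is nondecreasing. So there are $\eps_n=\oas(1)$, not depending on $t$ or on the pair, such that for large $n$
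\[
\chi_1=\dots=\chi_t=1\quad\Longrightarrow\quad |S_t-s_t|\le\eps_n(1+S_t).
\]
Once $\eps_n\le1/(1+\Lambda)$, the last inequality forces $S_t\le\Lambda$, that is, $\chi_{t+1}=1$. As $\chi_1=1$, induction on $t$ proves \eqref{lln}.

By Lemma \ref{identity} and $d_0-d_p=p$, we obtain, uniformly over the family,
\[
\cK(\ba,\bb)=\frac{p\|\ba\|^2+\|\bb\|^2}{d_p}+\oas(1).
\]
Theorem \ref{limit} is the case of the $k$ pairs $(\ba_j,\bb_j)/\sqrt{1+\delta_j}$. \qed

\subsection{Proof of Theorem \ref{clt1}}
The next lemma serves for both CLTs.

\begin{lemma}\label{linear}
For each $n$, let $(\ba,\bb)$ be an admissible pair. Suppose that $\|\bb\|_\infty^2=o(n)$, and that $\bb=\bo$ or $\E e_{11}^3=0$. Then:
\begin{itemize}
\item[\rm(i)] $\sum_l\E\,\xi_l^2\ind\{|\xi_l|>\eps\sqrt n\}=o(n)$ for every $\eps>0$;
\item[\rm(ii)] $d_p\,\cK(\ba,\bb)=p\|\ba\|^2+\|\bb\|^2+\sum_l\xi_l+o_p(\sqrt n)$;
\item[\rm(iii)] $\max_l\|\br_l-\ba\|_\infty=\oas(1)$;
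\item[\rm(iv)] $\sum_l(s_{l-1}^2+2b_l^2s_{l-1})=d_ps_p^2-d_0s_0^2+o(n)$.
\end{itemize}
All sums run over $1\le l\le p$.
\end{lemma}

\begin{proof}
(i) By \eqref{xi}, $\xi_l^2/(1+b_l^2)\le C\{1+\chi_l(\be_l'\br_{l-1})^4\}$. These variables are uniformly integrable, by Lemma \ref{moments}(ii) applied conditionally on $\cF_{l-1}$. Now use $\max_l(1+b_l^2)=o(n)$ and $\sum_l(1+b_l^2)=O(n)$.

(ii) Put $w_l=(D_l-\tr\bR_{l-1})/d_l$. Lemma \ref{moments}(i) gives
\[
\E_{l-1}w_l=0,\qquad \E_{l-1}w_l^2\le C/n,\qquad |\E_{l-1}\xi_lw_l|\le C/n .
\]
In the last bound the linear term of \eqref{xi} contributes nothing, because $b_l\E e_{11}^3=0$. With probability tending to one, we have $\chi_l=1$, $D_l=d_l(1+w_l)$ and $|w_l|\le1/2$ for all $l$. For $t=p$, the first sum in \eqref{key} is then $\sum_l\xi_l$, and the second is
\[
-\sum_l\mu_lw_l-\sum_l\xi_lw_l+\sum_l\frac{(\mu_l+\xi_l)w_l^2}{1+w_l}.
\]
We show that each of these three sums is $o_p(\sqrt n)$. The first is a martingale with second moment at most $Cn^{-1}\sum_l(1+b_l^2)^2=o(n)$. The third is at most
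\[
2\sum_l\mu_lw_l^2+2\max_l|\xi_l|\sum_lw_l^2 .
\]
Both sums here have bounded expectation, and $\max_l|\xi_l|=o_p(\sqrt n)$ by (i).

In the second, the conditional means add up to $O(1)$. Split $\xi_l$ according to whether $|\xi_l|\le\eps\sqrt n$. Use the orthogonality of martingale differences for the small part, and Cauchy--Schwarz for the large part. This gives
\[
\E\Big|\sum_l(\xi_lw_l-\E_{l-1}\xi_lw_l)\Big|
\le\Big[\eps\sqrt n+2\Big(\sum_l\E\,\xi_l^2\ind\{|\xi_l|>\eps\sqrt n\}\Big)^{1/2}\Big]\Big(\sum_l\E w_l^2\Big)^{1/2}.
\]
By (i) the right side is at most $C\eps\sqrt n+o(\sqrt n)$, and $\eps$ is arbitrary.

(iii) Let $g_{il}$ be the $i$th entry of $\bg_l$. The $i$th entry of $\ba-\br_t$ is $\sum_{l\le t}g_{il}z_l/D_l$. Replacing $D_l$ by $d_l$ changes it by at most
\[
\max_l\Big|1-\frac{D_l}{d_l}\Big|\Big(\sum_l\frac{g_{il}^2}{D_l}\Big)^{1/2}\Big(\sum_l\frac{z_l^2}{D_l}\Big)^{1/2}
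\le\max_l\Big|1-\frac{D_l}{d_l}\Big|\sqrt{S_p}=\oas(1),
\]
by Bessel's inequality and \eqref{step}. The variables $\chi_lg_{il}z_l/d_l$ are martingale differences, because $\E_{l-1}z_l\bg_l=\bR_{l-1}\br_{l-1}=\bo$. They are uniformly $\oas(1)$, since $g_{il}=\oas(\sqrt n)$ and $\chi_lz_l=\Oas(\sqrt n)$ by Lemma \ref{forms}(i). Their conditional variances are at most $C(1+b_l^2)/n^2$, by Cauchy--Schwarz and Lemma \ref{moments}. Lemma \ref{uniform} now applies to all $i$ at once.

(iv) Squaring $s_l=s_{l-1}+(s_{l-1}+b_l^2)/d_l$ gives
\[
d_ls_l^2-d_{l-1}s_{l-1}^2=s_{l-1}^2+2b_l^2s_{l-1}+(s_{l-1}+b_l^2)^2/d_l .
\]
Sum over $l$. The last terms contribute $O(1+\|\bb\|_\infty^2)=o(n)$.
\end{proof}

We turn to the theorem. Let $\bh\in\mathbb R^q$ be nonzero and non-random; it may depend on $n$. The matrix $\bH=\sum_ih_i\ba_{j_i}\ba_{j_i}'$ is nonzero because the $\ba_j$ are linearly independent. Scale $\bh$ so that $\tr\bH^2=1$. Since $\tau\ge-2$,
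\begin{equation}\label{var}
\bh'\bG_q\bh=\rho_n^2V_n,\qquad\text{where}\quad V_n=2(1+\rho_n)+\tau\sum_iH_{ii}^2\in[2\rho_n,C].
\end{equation}
In particular, $\bG_q$ is positive definite.

Write $\bH=\sum_{u=1}^q\lambda_u\bv_u\bv_u'$, where the $\bv_u$ form an orthonormal basis of the column space of $\cA$ and $\sum_u\lambda_u^2=1$. A superscript $(u)$ will refer to the pair $(\bv_u,\bo)$. We have
\[
\sum_ih_i(\cK_{j_i}-\rho_n)=\tr\big[\bH(\bE\bW^{-1}\bE'-\rho_n\bI)\big]=\sum_u\lambda_u\{\cK(\bv_u,\bo)-\rho_n\}.
\]
By Lemma \ref{linear}(ii), this equals $d_p^{-1}\sum_l\eta_l+o_p(n^{-1/2})$, where
\[
\eta_l=\sum_u\lambda_u\xi_l^{(u)}=\be_l'\bH_l\be_l-\tr\bH_l,\qquad
\bH_l=\sum_u\lambda_u\chi_l^{(u)}\br_{l-1}^{(u)}\br_{l-1}^{(u)\prime}.
\]
As $|\eta_l|\le q\max_u|\xi_l^{(u)}|$, the $\eta_l$ inherit the Lindeberg condition of Lemma \ref{linear}(i). Their conditional variances are $2\tr\bH_l^2+\tau\sum_i(\bH_l)_{ii}^2$.

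Apply \eqref{lln} to the pairs $((\bv_u\pm\bv_v)/2,\bo)$. By linearity and polarization,
\[
\br_l^{(u)\prime}\br_l^{(v)}=(d_0/d_l)\,\ind\{u=v\}+\oas(1),
\]
so $\tr\bH_l^2=(d_0/d_{l-1})^2+\oas(1)$. The diagonals of $\bH_l$ and $\bH$ are bounded in $\ell^1$, and by Lemma \ref{linear}(iii) they differ by $\oas(1)$ in $\ell^\infty$. Hence $\sum_i(\bH_l)_{ii}^2=\sum_iH_{ii}^2+\oas(1)$. Both estimates are uniform in $l$. Finally, Lemma \ref{linear}(iv) gives $\sum_l(d_0/d_{l-1})^2=pd_0/d_p+o(n)$. Therefore
\[
\frac1p\sum_l\E_{l-1}\eta_l^2=V_n+\oas(1).
\]
Lemma \ref{mclt} and \eqref{var} now yield
\[
\sqrt p\,(\bh'\bG_q\bh)^{-1/2}\sum_ih_i(\cK_{j_i}-\rho_n)\dto N(0,1).
\]
Take $\bh$ to be a positive multiple of $\bG_q^{-1/2}\mathbf t$, for an arbitrary fixed unit vector $\mathbf t$. The Cram\'er--Wold device finishes the proof. \qed

\subsection{Proof of Theorem \ref{clt2}}
By (C5)--(C7), Lemma \ref{linear} applies to $(\ba_j,\bb_j)$ for a suitable $C_0$. Thus
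\[
\sqrt p\,\{\cK_j-\rho_n(1+\delta_j)\}=\frac{\sqrt p}{d_p}\sum_l\xi_l+o_p(1),
\]
and the Lindeberg condition holds. By (C5) and Lemma \ref{moments}(i),
\[
\E_{l-1}\xi_l^2=\chi_l\Big\{2S_{l-1}^2+4b_l^2S_{l-1}+\tau\sum_i(\br_{l-1})_i^4\Big\}.
\]
The sum over $i$ is at most $S_{l-1}\|\br_{l-1}\|_\infty^2$, which is uniformly $\oas(1)$ by (C6) and Lemma \ref{linear}(iii). Now use \eqref{lln} and Lemma \ref{linear}(iv), with $s_0=1$ and $s_p=(d_0+p\delta_j)/d_p$:
\begin{align*}
\frac p{d_p^2}\sum_l\E_{l-1}\xi_l^2
&=\frac{2p}{d_p^2}\Big\{\frac{(d_0+p\delta_j)^2}{d_p}-d_0\Big\}+\oas(1)\\
&=\frac{2p^2\{d_0(1+2\delta_j)+p\delta_j^2\}}{d_p^3}+\oas(1)=\sigma_{nj}^2+\oas(1).
\end{align*}
The theorem follows from Lemma \ref{mclt}. \qed

\subsection{Some useful lemmas}
Nothing in this subsection depends on the preceding arguments. For a martingale difference sequence, $\E_{i-1}$ denotes the expectation given the past in that sequence's own filtration. The first lemma is proved by the standard exponential argument of \citet{Fre75}.

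\begin{lemma}\label{uniform}
For each $n$, take at most $n^C$ square integrable martingale difference sequences $(\zeta_i)$, each of length at most $n$. Suppose that, uniformly over these sequences,
\[
\max_i|\zeta_i|=\oas(1)\qquad\text{and}\qquad\sum_i\E_{i-1}\zeta_i^2=\Oas(n^{-1/2}).
\]
Then $\max_t|\sum_{i\le t}\zeta_i|=\oas(1)$, again uniformly.
\end{lemma}

\begin{proof}
Fix $\eps>0$, and put $\lambda=(\log n)/(4\eps)$ and $\bar\zeta_i=\min(\zeta_i,\eps)$. We have $e^x\le1+x+n^{1/4}x^2$ for $x\le\lambda\eps$. Since $\E_{i-1}\bar\zeta_i\le0$ and $\bar\zeta_i^2\le\zeta_i^2$, each variable
\[
\exp\Big\{\sum_{i\le t}\big(\lambda\bar\zeta_i-\lambda^2n^{1/4}\E_{i-1}\zeta_i^2\big)\Big\}
\]
has expectation at most $1$. There are at most $n^{C+1}$ of them. By Markov's inequality and the Borel--Cantelli lemma, almost surely they are all at most $n^{C+3}$ for large $n$. Eventually $\bar\zeta_i=\zeta_i$ for all $i$ as well, and then
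\[
\sum_{i\le t}\zeta_i\le4(C+3)\eps+\Oas(n^{-1/4}\log n).
\]
Apply the same bound to $-\zeta_i$, and let $\eps\downarrow0$ along a sequence.
\end{proof}

\begin{lemma}\label{moments}
Let $\be$ be a column of $\bE$.

{\rm(i)} For non-random symmetric matrices $\bA,\bB$ and a non-random vector $\bv$,
\[
\Cov(\be'\bA\be,\be'\bB\be)=2\tr\bA\bB+\tau\sum_iA_{ii}B_{ii},\qquad
\Cov(\be'\bA\be,\be'\bv)=\E e_{11}^3\sum_iA_{ii}v_i .
\]

{\rm(ii)} The variables $(\be'\bv)^4$, for all $n$ and all non-random $\bv$ with $\|\bv\|\le1$, are uniformly integrable.
\end{lemma}

\begin{proof}
Part (i) follows by multiplying out. For (ii), fix $\eps>0$. By truncating and centering, write each entry of $\be$ as a bounded centered variable plus a centered variable of $L^4$ norm at most $\eps$. This splits $\be'\bv$ into two sums of independent centered terms. Expanding the powers shows that the first is bounded in $L^6$, uniformly in $n$ and $\bv$, and that the second has fourth moment at most $3\eps^4$. Since $\eps$ is arbitrary, (ii) follows.
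\end{proof}

\begin{lemma}[{\citealp[Theorem 35.12]{Bil95}}]\label{mclt}
For each $n$, let $(\zeta_i)$ be a finite square integrable martingale difference sequence. Suppose that $\sum_i\E_{i-1}\zeta_i^2\to1$ in probability, and that $\sum_i\E\,\zeta_i^2\ind\{|\zeta_i|>\eps\}\to0$ for every $\eps>0$. Then $\sum_i\zeta_i\dto N(0,1)$.
\end{lemma}

\end{document}
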